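# Process Noise Makes Sparse Dynamics Learnable: Regret Logarithmic in the Dictionary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning (RL) in systems $s'=f(s,a)+\text{noise}$, where each coordinate of $f$ combines $d_0$ terms from a dictionary of size $d$. Known regret bounds grow as $\sqrt d$, which can be exponential in the dimension of the state. We show that process noise removes this dependence for dictionaries of products of one-variable functions, such as monomials and trigonometric terms. The governing quantity is a one-dimensional conditioning parameter $L$. Our contributions are the following.

(i) We prove that the normalized $d_0$-sparse eigenvalue of the dictionary is at least $d_0^{-L}$ in every dimension, and that equality can occur.

(ii) We obtain regret that is logarithmic in $d$: order $d_0^{L/2+1}\sqrt K$ over $K$ episodes when the actuation is known, and order $K^{2/3}$ otherwise. The exponents $L/2$ and $2/3$ are optimal.

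(iii) We give a polynomial-time estimator that keeps the logarithmic dependence, even on a single trajectory.

In these bounds, misspecification is amplified by a polynomial in $d_0$ instead of $\sqrt d$. We prove that no such guarantee is possible for arbitrary dictionaries.

## 1 Introduction

Model-based RL estimates the dynamics of a system and plans with the estimate. In continuous domains this requires a parsimonious model. The SINDy framework [Brunton et al., 2016] offers one: write down a very large dictionary of candidate terms, and assume that only a few appear in the equations of motion. The hope is that the cost of learning depends on the number $d_0$ of active terms, and hardly at all on the number $d$ of candidates.

Maran, Tedeschi, Gusmeroli and Restelli [MTGR] gave the first regret analysis of this model. For horizon $H$, state dimension $p_{\mathcal S}$, a noise density of total variation $\chi$ and misspecification $\xi_\infty$, their bound is

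$$\widetilde{\mathcal O}\big(H^2\chi p_{\mathcal S}\sqrt{d_0dK}+H^2p_{\mathcal S}\sqr t{d}\,\xi_\infty K\big).$$

Three obstacles remain. The first term is polynomial in $d$, which they note is unavoidable for general features. The second amplifies the modeling error by $\sqrt d$, which they list as an open problem. Finally, their regression method has no known efficient implementation.

We remove all three for product dictionaries under noise that excites each coordinate. Product dictionaries include the polynomial and trigonometric ones that motivate the model. The usual persistent-excitation argument does not suffice: noise makes the Gram matrix invertible, but conditioning deteriorates once per coordinate, so the smallest eigenvalue can be $2^{-Lp}$ in dimension $p$. Our main observation is that a $d_0$-sparse vector pays this price only $\log_2d_0$ times, however many coordinates it involves.

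**Paper structure** Section 2 defines the problem. Section 3 states the eigenvalue inequality and the upper and lower regret bounds, then discusses misspecification. Section 4 gives the polynomial-time estimator. Related works are in Appendix A and proofs in Appendix C.

## 2 Setting

Let $\mathcal S=\mathbb R^{p_{\mathcal S}}$, $\mathcal A\subset\mathbb R^{p_{\mathcal A}}$, $p=p_{\mathcal S}+p_{\mathcal A}$ and $z=(s,a)$. Each of $K$ episodes has $H$ steps and evolves as

$$s_1=x+\eta_0,\qquad s_{h+1}=g_h(z_h)+f_h(z_h)+\eta_h. \tag{1}$$

The point $x$ may depend arbitrarily on earlier episodes. The functions $f_h$ are unknown. The agent knows $g_h$, which may be zero, the noise laws, and the rewards $r_h(s,a)\in[0,1]$.

**Value functions and regret** Let $V_1^\pi$ be the expected total reward of a policy $\pi$, and $V_1^*=\sup_\pi V_1^\pi$. The regret is $R_K=\sum_{k\le K}\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)$. We assume access to a planner that returns an optimal policy for a given model.

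**Environment transition and sparsity** For each coordinate $i\in[p]$, fix finitely many functions $\psi_{i,j}:\mathbb R\to\mathbb C$ of modulus at most one. A *product dictionary* consists of $d$ functions

$$\phi_\omega(z)=\prod_{i=1}^p\psi_{i,\omega_i}(z_i),\qquad\omega\in\Omega,$$

where $\Omega$ is any set of index strings. We write $c\cdot\phi=\sum_\omega c_\omega\phi_\omega$. We denote Hamming distance by $\operatorname{dist}$ and the Hamming diameter of $\Omega$ by $D$.

**Assumption 1.** *(Sparsity) For every stage $h$ and coordinate $\iota$, some $c^\star_{h,\iota}\in\mathbb C^\Omega$ with at most $d_0\le d$ nonzero entries satisfies $\sup_z|f_{h,\iota}(z)-c^\star_{h,\iota}\cdot\phi(z)|\le\xi_\infty$.*

**Assumption 2.** *(Noise) Each $\eta_h$ is independent of the past and has $\sigma$-subgaussian coordinates. Its density $\mu_h$ has total variation at most $\chi$, so that $\|\mu_h-\mu_h(\cdot+x)\|_{L^1}\le\chi\|x\|_2$.*

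**Excitation** Let $L\ge1$ be an integer and $\rho\in(0,1]$. We call a law on $\mathbb R^p$ *$(L,\rho)$-exciting* if $\mathbb E|\phi_\omega|^2\ge\rho$ for all $\omega$, and if it is a mixture of product laws whose factors satisfy

$$\mathbb E\Big|\sum_jc_j\psi_{i,j}(z_i)\Big|^2\ge2^{-L}\sum_j|c_j|^2\,\mathbb E|\psi_{i,j}(z_i)|^2\qquad\text{for all }i\text{ and }c. \tag{2}$$

Condition (2) involves one real variable at a time. Mixtures of exciting laws are exciting.

**Assumption 3.** *There is a known law $\pi_e$ on $\mathcal A$ with the following property. For every value $x$ that the state can take before the noise $\eta_h$ is added, $(x+\eta_h,a)$ is $(L,\rho)$-exciting when $a\sim\pi_e$ is drawn independently.*

Proposition 8 verifies this assumption for the standard dictionaries.

We say that the *actuation is known* if $\phi$ and $f_h$ depend only on $s$. Actions then enter through $g_h$, and every policy is exciting. This case includes an unknown nonlinear response to a noisy actuator whose output is part of the state.

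## 3 Algorithm: Theoretical Foundation

**Sparse eigenvalues** Our upper bounds rest on the following inequality.

**Theorem 4.** *Under any $(L,\rho)$-exciting law, every $c$ with at most $m$ nonzero entries satisfies*

$$\boxed{\ \mathbb E|c\cdot\phi(z)|^2\ \ge\ m^{-L}\sum_\omega|c_\omega|^2\,\mathbb E|\phi_\omega(z)|^2.\ }$$

*For every $L$ and every $m$ that is a power of two, equality holds in some trigonometric example.*

Neither $p$ nor $d$ appears, and the features may be strongly correlated.

**Regression algorithm** Consider real responses $y_t=c^\star\cdot\phi(z_t)+b_t+\eta_t$ for $t\le n$, where $c^\star$ is $d_0$-sparse and $|b_t|\le\xi_\infty$. We call these data *admissible* if two conditions hold:

- Given $z_1,\dots,z_{t-1}$, the law of $z_t$ is $(L,\rho)$-exciting.
- Given the whole past and $z_t$, the real variable $\eta_t$ is $\sigma$-subgaussian.

No mixing or stability is required. In particular, the data may come from one trajectory of a time-invariant system.

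An estimator has *constants $(C,B)$* if, for all admissible data, all $\ell\ge\log(12d^2n/\delta)$ and $n\ge B\ell$, with probability at least $1-\delta$,

$$\|\widehat c-c^\star\|_1\le C\big(\xi_\infty+\sigma\sqrt{\ell/n}\big). \tag{3}$$

Since $|\phi_\omega|\le1$, this controls the model error at every state, including states never visited.

**Theorem 5.** *Least squares over $d_0$-sparse vectors has constants*

$$C=6(2d_0)^{L/2+1}\rho^{-1/2},\qquad B=16(2d_0)^{2L+2}\rho^{-2}.$$

**Planning** Set $\ell=\log(12d^2K^2Hp_{\mathcal S}/\delta)$ and $n_0=\lceil B\ell\rceil$. To *fit* the model, we regress $s_{h+1,\iota}-g_{h,\iota}(z_h)$ on $\phi(z_h)$ for each $h$ and $\iota$, and put $\widehat f_{h,\iota}=\operatorname{Re}(\widehat c_{h,\iota}\cdot\phi)$.

> **Algorithm 1** IDENTIFY AND PLAN
>
> **Require:** an estimator with constants $(C,B)$, where $C\ge1$.
>
> *If the actuation is known:* play arbitrarily for $n_0$ episodes. Before each later episode, fit the model on all past data and play its optimal policy.
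>
> *Otherwise:* draw actions from $\pi_e$ for $\max\{n_0,\lceil(CHp_{\mathcal S}\chi\sigma K)^{2/3}\ell^{1/3}\rceil\}$ episodes. Fit the model once, and play its optimal policy from then on.

**Regret bound**

**Theorem 6.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\boxed{R_K\le Hn_0+2CH^2p_{\mathcal S}\chi\sigma\sqrt{\ell K}+CH^2p_{\mathcal S}\chi\,\xi_\infty K}$$

*if the actuation is known, and otherwise*

$$\boxed{R_K\le Hn_0+2H(CHp_{\mathcal S}\chi\sigma K)^{2/3}\ell^{1/3}+CH^2p_{\mathcal S}\chi\,\xi_\infty K.}$$

The dictionary size enters only through $\ell$.

The estimate (3) also recovers the equations of motion. Suppose that $\xi_\infty=0$ and that all nonzero coefficients have modulus at least $\vartheta$. After more than $\max\{n_0,4C^2\sigma^2\ell/\vartheta^2\}$ exploratory episodes, thresholding at $\vartheta/2$ returns the exact supports. Any $\sqrt K$-regret algorithm can then be run on the remaining $p_{\mathcal S}d_0$ features per stage, even with unknown actuation.

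The next result shows that the exponents in Theorem 6 are intrinsic.

**Theorem 7.** *In each case below, there is a class of systems with a trigonometric dictionary, satisfying Assumptions 1–3 with $\rho=1$ and $\xi_\infty=0$, on which every algorithm suffers the stated worst-case expected regret.*

*(a) Fix $L\ge2$. There are classes with known actuation, $H=3$, arbitrarily large $d_0$, $d\le d_0^{L+3}$, $\sigma=\mathcal O(1)$, and $p_{\mathcal S},\chi$ polylogarithmic in $d_0$, with regret at least $d_0^{L/2}\sqrt K$ for all large $K$.*

*(b) Fix $\sigma_0\le1/2$ and let the noise be $\mathcal N(0,\sigma_0^2I)$. There are classes as in (a), with $d$ polynomial in $d_0$, with regret at least $d_0^{\,c\sigma_0^{-2}/\log(1/\sigma_0)}\sqrt K$ for all large $K$. Here $c>0$ is absolute.*

*(c) For every $K\ge4$, there is a class with unknown actuation, $H=d_0=2$, $L=p_{\mathcal S}=1$, $d=2K$ and standard Gaussian noise, with regret at least $K^{2/3}/17$.*

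Thus, for fixed $L\ge2$ and known actuation, the optimal coefficient of $\sqrt K$ lies between $d_0^{L/2}$ and $d_0^{L/2+1}$, up to logarithms and the factors in $H,p_{\mathcal S},\chi,\sigma$. Noise replaces the dictionary size by roughly $d_0^L$.

**Bounding $L$ for common noise classes**

**Proposition 8.** *Consider a mixture of product laws.*

*(a) Let $\phi_\omega(z)=e^{\mathrm i\omega\cdot z}$ with $\Omega\subset\mathbb Z^p$ arbitrary. If every factor, reduced modulo $2\pi$, dominates $2^{-L}$ times the uniform law, then the mixture is $(L,1)$-exciting. For Gaussian factors of variance $\sigma_0^2\le1$, one may take $L=\lceil8/\sigma_0^2\rceil$.*

*(b) Let the dictionary be as in (a), with all $|\omega_i|\le N$. If every factor has a density of total variation at most $\chi_1$, where $\chi_1\ge2$, one may take $L=\mathcal O(N\log\chi_1)$ and $\rho=1$.*

*(c) Let the dictionary consist of monomials of total degree at most $N$, with arguments clipped to $[-1,1]$. If the factors are as in (b) and supported in $[-1,1]$, one may take $L=\mathcal O(N\log\chi_1)$ and $\rho=(3\chi_1^2)^{-N}$. Here $D\le2N$.*

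Part (a) places no limit on the degree. It covers every mixture of Gaussians with covariances at least $\sigma_0^2I$. It also covers noise that is negligible except for independent uniform kicks, occurring with probability $2^{-L}$ in each coordinate.

### 3.1 Extension: misspecified models

Theorem 6 multiplies $\xi_\infty$ by $C$, a polynomial in $d_0$ that does not depend on $d$. One might hope that sparsity alone gives such a guarantee, at the price of a larger power of $d$ in the $\sqrt K$ term. It does not.

**Theorem 9.** *Fix an integer $k\ge1$. Consider systems with $H=2$, $p_{\mathcal S}=1$ and noise uniform on $[-1,1]$. Allow an arbitrary dictionary bounded by one, with $\|c^\star\|_1\le1$. Suppose an algorithm guarantees*

$$\mathbb ER_K\le d^k\sqrt K+b\,\xi_\infty K\qquad\text{for all }K\text{ and }\xi_\infty.$$

*(a) There are dictionaries with $d_0$ arbitrarily large and $\log d=\mathcal O_k(\log d_0)$ that force $b\ge d_0^k$.*

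*(b) There are dictionaries with $d_0$ arbitrarily large that force $b\ge\exp(c_kd_0^{1/3})$, where $c_k>0$.*

So, for general dictionaries, regret polynomial in $d$ is incompatible with amplification polynomial in $d_0$ and $\log d$.

## 4 Algorithm: Polynomial-Time Variant

Theorem 5 searches over all supports. The standard analysis of the Lasso does not provide a substitute, because it needs an eigenvalue bound on a cone of nearly sparse vectors [Bickel et al., 2009], and that bound fails here. Let each $z_i$ be zero or uniform on $[-\pi,\pi]$, independently and with equal probability. Then $L=1$, yet $1-\frac2p\sum_ie^{\mathrm iz_i}$ has mean square $3/p$.

We use a different convex penalty, built from the data in two steps. The first removes the effect of the noise from the Gram matrix. The second penalizes partial sums of the model along a random chain of coordinate subsets.

Choose $(J,\theta)=(L,1/2)$ or $(J,\theta)=(1,2^{-L})$, whichever gives the smaller $\Gamma$ below, and set

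$$w=8d_0(1/\theta-1)^D,\qquad\Gamma=w^J\sqrt{2/\rho},\qquad\varepsilon=\frac1{256d_0\Gamma^2}.$$

Let $M_{\omega\omega'}=(1-2^{-L})^{\operatorname{dist}(\omega,\omega')}$ and $\widehat G_{\omega\omega'}=\frac1n\sum_t\overline{\phi_\omega(z_t)}\phi_{\omega'}(z_t)$. Write $\circ$ for the entrywise product.

For $I\subset[p]$, let $\mathcal P_I$ be the partition of $\Omega$ according to the restriction $\omega|_I$. A *random chain* starts from $I_J=[p]$. It obtains $I_j$ from $I_{j+1}$ by keeping each element independently with probability $\theta$, down to $I_0$.

> **Algorithm 2** MARGINAL GROUP LASSO
>
> 1. Find $\Sigma\succeq0$ with $\max_{\omega,\omega'}|(\Sigma\circ M-\widehat G)_{\omega\omega'}|\le\varepsilon$, and return $0$ if there is none. Write $\Sigma_{\omega\omega'}=\langle v_\omega,v_{\omega'}\rangle$.
> 2. Draw $T=\lceil5000\Gamma^2(2d\log(400\Gamma)+\ell)\rceil$ independent chains. Let $\widehat P(c)$ be the average, over these chains, of
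> $$\sum_{j=0}^Jw^{-j}\sum_{F\in\mathcal P_{I_j}}\Big\|\sum_{\omega\in F}c_\omega v_\omega\Big\|. \tag{4}$$
> 3. With $\lambda=8\Gamma(\xi_\infty+2\sigma\sqrt{\ell/n})$, return a minimizer of $\frac1n\sum_t|y_t-c\cdot\phi(z_t)|^2+\lambda\widehat P(c)$.

**Theorem 10.** *Algorithm 2 has constants $C=64d_0\Gamma^2$ and $B=2^{18}d_0^2\Gamma^4$, where*

$$\Gamma\le\sqrt{2/\rho}\;\min\big\{(8d_0)^L,\ 8d_02^{LD}\big\}.$$

*It solves one semidefinite program and one second-order cone program, both of size polynomial in $n$ and $d$ when $n\ge B\ell$.*

Theorem 6 therefore holds with polynomial-time regression. For trigonometric dictionaries under Gaussian noise, the constants are $(2d_0)^{\mathcal O(1/\sigma_0^2)}$ for every degree and dimension. For monomials of degree $N$, they are a fixed polynomial in $d_0$ times $\chi_1^{\mathcal O(N^2)}$, whereas $d$ can be $\binom{p+N}N$.

## 5 Conclusions

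For product dictionaries, process noise makes the cost of identification and control depend on the number of active terms, and only logarithmically on the number of candidates. The price is an exponent that grows as the noise weakens, and our lower bounds show that it must be paid.

Some gaps remain. The leading exponent of $d_0$ in $C$ is four times larger for the efficient estimator than the optimal one. For Gaussian noise, the upper and lower exponents differ by a factor of order $\log(1/\sigma_0)$. Our computational claims concern regression only, and planning is left to an oracle.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

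A. Andoni, R. Panigrahy, G. Valiant, L. Zhang. Learning sparse polynomial functions. *SODA*, 2014.

P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 2009.

P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

S. Brunton, J. Proctor, J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS*, 2016.

J. Dong, L. Yang. Does sparsity help in learning misspecified linear bandits? *ICML*, 2023.

Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. *ITCS*, 2012.

S. Fattahi, N. Matni, S. Sojoudi. Learning sparse dynamical systems from a single sample trajectory. *CDC*, 2019.

B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

B. Hao, T. Lattimore, C. Szepesvári, M. Wang. Online sparse reinforcement learning. *AISTATS*, 2021.

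S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[MTGR] D. Maran, G. Tedeschi, E. Gusmeroli, M. Restelli. Reinforcement learning vs optimal control: sparse nonlinear dynamical systems between theory and practice.

A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

N. Musavi, Z. Guo, G. Dullerud, Y. Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026.

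F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.

Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

H. Schaeffer, G. Tran, R. Ward. Extracting sparse high-dimensional dynamics from limited data. *SIAM Journal on Applied Mathematics*, 2018.

V. Sivakumar, Z. S. Wu, A. Banerjee. Structured linear contextual bandits: a sharp and geometric smoothed analysis. *ICML*, 2020.

A. Wigderson, A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.

## A Related Works

**RL theory with linear function approximation** Kakade et al. [2020] bound the regret of linearly parameterized dynamics with Gaussian noise. [MTGR] add sparsity, following Abbasi-Yadkori et al. [2012], and introduce the bounded-variation condition that we use in Assumption 2. Their result allows arbitrary dictionaries and initial states. Ours requires product structure and a noisy start.

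Hao et al. [2020, 2021] obtain $K^{2/3}$ regret by exploring and then committing, with bounds that depend on the smallest eigenvalue of the full feature covariance. We borrow their schedule, and Theorem 7(c) adapts their use of costly informative actions. In our setting that eigenvalue can be $d^{-L}$. Sivakumar et al. [2020] show that noise makes greedy play effective when it is added directly to the features.

**SINDy and system identification** Schaeffer et al. [2018] recover sparse polynomial dynamics from random initial conditions, drawn so that the dictionary is orthogonal. Andoni et al. [2014] learn sparse polynomials under uniform or Gaussian inputs. Fattahi et al. [2019] treat one trajectory of a sparse linear system under an incoherence condition. Musavi et al. [2026] show that noise excites analytic features. We know of no earlier guarantee that is logarithmic in a nonlinear dictionary for general trajectory data under only one-dimensional conditions. The Turán–Nazarov inequality [Nazarov, 1993] is independent of the degree but exponential in the sparsity.

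Kelner et al. [2023] adapt the Lasso penalty to covariances with few outlying eigenvalues. Algorithm 2 shares the idea of a covariance-dependent penalty, but needs no such spectral condition.

**Population recovery** Our proofs connect sparse eigenvalues to the recovery of a distribution on strings from randomly erased samples. The signed weights in Lemma 2 are the standard unbiased estimator from that literature [Dvir et al., 2012]. Wigderson and Yehudayoff [2012] give bounds that are quasipolynomial in the support size. The polynomial bounds of Moitra and Saks [2013] and Polyanskiy et al. [2017] have exponents of order at least $2^L$ when symbols survive with probability $2^{-L}$. We obtain the exact exponent $L$ by using sparsity again at every halving of that probability.

**Misspecification** Lattimore et al. [2020] establish the $\sqrt d$ barrier, and we use their reduction from an approximate identity matrix. Dong and Yang [2023] remove amplification in sparse bandits with a number of queries growing like $d^{d_0}$. They also prove lower bounds against amplification $d_0^\delta$ for $\delta<1$. Theorem 9 excludes every power of $d_0$, through a construction based on Richardson extrapolation. Amortila et al. [2024] avoid amplification under coverage assumptions, and Maran and Szepesvári [2026] reduce it for kernel methods.

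## B Notation

| Symbol | Meaning |
|---|---|
| $d,\ d_0,\ D$ | Size, sparsity and Hamming diameter of the dictionary |
| $L,\ \rho$ | Excitation parameters; in the proofs, $\kappa=2^{-L}$ |
| $\sigma,\ \chi,\ \xi_\infty$ | Noise scale, noise variation, misspecification |
| $M$ | Matrix with entries $(1-\kappa)^{\operatorname{dist}(\omega,\omega')}$ |
| $\mathcal P_I$ | Partition of strings by their restriction to $I$ |
| $\Vert c\Vert_n$ | Root mean square of $c\cdot\phi(z_t)$ over the sample |

## C Proofs

### C.1 Sparse eigenvalues

**Lemma 1.** *The Gram matrix $G_{\omega\omega'}=\mathbb E[\overline{\phi_\omega}\phi_{\omega'}]$ of an exciting law equals $\Sigma\circ M$ for some $\Sigma\succeq0$.*

*Proof.* The set of matrices of this form is closed and convex, so it suffices to treat a product law. Let $G_i$ be the Gram matrix of coordinate $i$. By (2),

$$\Sigma_i=\frac{G_i-\kappa\operatorname{diag}G_i}{1-\kappa}\succeq0.$$

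The matrices $G_i$ and $\Sigma_i$ agree on the diagonal, and $G_i=(1-\kappa)\Sigma_i$ off it. Take $\Sigma$ to be the restriction of $\bigotimes_i\Sigma_i$ to $\Omega$. ∎

*Proof of Theorem 4.* Let $(u_\omega)$ be vectors in a Hilbert space, indexed by at most $m$ distinct strings. Write $u_F=\sum_{\omega\in F}u_\omega$. If $I$ contains each coordinate independently with probability $\theta$, define

$$Q_\theta(u):=\mathbb E\sum_{F\in\mathcal P_I}\|u_F\|^2=\sum_{\omega,\omega'}(1-\theta)^{\operatorname{dist}(\omega,\omega')}\langle u_\omega,u_{\omega'}\rangle. \tag{5}$$

We first show that

$$Q_1(u)\le m\,Q_{1/2}(u). \tag{6}$$

Draw an independent uniform sign $\epsilon_{i,j}$ for every coordinate $i$ and symbol $j$. Group the strings by their signature $(\epsilon_{i,\omega_i})_i$. Two strings share a group with probability $2^{-\operatorname{dist}(\omega,\omega')}$, so the expected sum of $\|u_F\|^2$ over the groups is $Q_{1/2}(u)$.

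The products $\epsilon_\omega=\prod_i\epsilon_{i,\omega_i}$ are orthonormal random variables. For each draw they are constant on every group, and there are at most $m$ groups. Cauchy–Schwarz gives

$$Q_1(u)=\mathbb E\Big\|\sum_\omega\epsilon_\omega u_\omega\Big\|^2\le m\,\mathbb E\sum_{\text{groups }F}\|u_F\|^2,$$

which is (6).

Now let $\theta\le1/2$. Draw $I'$ at rate $2\theta$, and obtain $I$ by keeping each element of $I'$ with probability $1/2$. Given $I'$, the vectors $(u_F)_{F\in\mathcal P_{I'}}$ are again indexed by at most $m$ distinct strings, namely the restrictions to $I'$. Applying (6) to them and averaging over $I'$ gives $Q_{2\theta}(u)\le mQ_\theta(u)$. After $L$ steps,

$$Q_1(u)\le m^LQ_\kappa(u).$$

By Lemma 1, write $G=\Sigma\circ M$ with $\Sigma_{\omega\omega'}=\langle v_\omega,v_{\omega'}\rangle$, and take $u_\omega=c_\omega v_\omega$. Then $Q_\kappa(u)=c^*Gc$ and $Q_1(u)=\sum_\omega|c_\omega|^2G_{\omega\omega}$. This proves the inequality.

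For equality, let $z_1,\dots,z_t$ be independent, each uniform on $[-\pi,\pi]$ with probability $\kappa$ and zero otherwise. The function $\prod_i(1-e^{\mathrm iz_i})$ has $m=2^t$ coefficients of modulus one. Its mean square is $(2\kappa)^t=m^{1-L}$. ∎

*Proof of Proposition 8.* (a) Condition (2) follows from Parseval's identity. A Gaussian density reduced modulo $2\pi$ is at least $(2\pi\sigma_0^2)^{-1/2}e^{-\pi^2/(2\sigma_0^2)}$, which gives the stated $L$.

(b) Let $q$ be a trigonometric polynomial with coefficient vector $c$ and at most $2N+1$ terms. Nazarov [1993] proves that, for an absolute constant $C_0$,

$$\|c\|_1\le(C_0/|E|)^{2N}\sup_E|q|$$

for every subset $E$ of the circle of positive measure. Take $E=\{|q|^2\le2\mathbb E|q|^2\}$, which has probability at least $1/2$. The reduced density is at most $\chi_1+1/(2\pi)$, so $|E|\ge1/(4\chi_1)$. Hence $\mathbb E|q|^2\ge\frac12(4C_0\chi_1)^{-4N}\|c\|_2^2$.

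(c) The Remez inequality and the classical coefficient bound for polynomials on $[-1,1]$ [Borwein and Erdélyi, 1995] give $\|c\|_1\le(C_0/|E|)^N\sup_E|q|$ for degree $N$ and $E\subset[-1,1]$, with another absolute $C_0$. The density is at most $\chi_1/2$, so the argument of (b) proves (2). The same density bound gives $\mathbb Ez_i^2\ge1/(3\chi_1^2)$. Independence and Jensen's inequality then give the value of $\rho$. ∎

### C.2 Regression

Let $G$ be the average over $t$ of the conditional Gram matrices of $z_t$ given $z_1,\dots,z_{t-1}$. It is the Gram matrix of an exciting law. Apply the Azuma–Hoeffding inequality and its subgaussian version to real and imaginary parts. A union bound shows that each of the following events has probability at least $1-\delta/3$:

$$\max_{\omega,\omega'}|\widehat G_{\omega\omega'}-G_{\omega\omega'}|\le2\sqrt{\ell/n}, \tag{7}$$

$$\max_\omega\Big|\frac1n\sum_t\eta_t\phi_\omega(z_t)\Big|\le2\sigma\sqrt{\ell/n}. \tag{8}$$

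Let $S$ be the support of $c^\star$, and let $\Delta=\widehat c-c^\star$.

*Proof of Theorem 5.* Put $\Lambda=(2d_0)^{L+1}/\rho$, so that $n\ge16\Lambda^2\ell$. Since $\Delta$ is $2d_0$-sparse, Theorem 4 gives $\Delta^*G\Delta\ge\|\Delta\|_1^2/\Lambda$. On (7), it follows that

$$\|\Delta\|_1^2\le2\Lambda\|\Delta\|_n^2. \tag{9}$$

We use Theorem 1 of Abbasi-Yadkori et al. [2011]. For predictable real vectors $X_t$ and $V=I+\sum_tX_tX_t^\top$, it states that with probability at least $1-\delta'$,

$$\Big\|\sum_t\eta_tX_t\Big\|_{V^{-1}}^2\le\sigma^2\log(\det V/\delta'^2).$$

For each set $S'$ of size $d_0$, apply this to the real and imaginary parts of the features in $S\cup S'$, with $\delta'=\delta/(3d^{d_0})$. Since $\det V\le(1+n)^{4d_0}$, the right side is at most $4\sigma^2d_0\ell$. By (9), $\|\Delta\|_2^2\le n\|\Delta\|_n^2$. Therefore

$$\Big|\sum_t\eta_t\operatorname{Re}(\Delta\cdot\phi(z_t))\Big|\le2\sigma\sqrt{2d_0\ell n}\,\|\Delta\|_n.$$

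Comparing the squared losses of $\widehat c$ and $c^\star$ now gives $\|\Delta\|_n\le2\xi_\infty+4\sigma\sqrt{2d_0\ell/n}$. Substituting in (9) completes the proof. ∎

For Algorithm 2, let $P(c)$ be the expectation of (4) over a random chain. Define $P^S$ and $\widehat P^S$ by retaining only the blocks $F$ that meet $S$.

**Lemma 2.** *For every $c$, we have $P^S(c)\le\sqrt{d_0\,c^*(\Sigma\circ M)c}+P(c)/8$.*

*Proof.* Put $u_\omega=c_\omega v_\omega$. At most $d_0$ blocks of any partition meet $S$. The set $I_0$ has rate $\theta^J=\kappa$. By Cauchy–Schwarz and (5), level zero contributes at most $\sqrt{d_0Q_\kappa(u)}$, which is the first term.

Now condition on $I_{j+1}$. Fix a block $F\in\mathcal P_{I_{j+1}}$ and an element $\omega^F\in F$. Define the random weights

$$\gamma_\omega=(1-1/\theta)^{\#\{i\in I_j:\ \omega_i\ne\omega_i^F\}}.$$

Each coordinate of $I_{j+1}$ on which $\omega$ differs from $\omega^F$ contributes an independent factor of mean zero. Thus $\mathbb E\gamma_\omega=\mathbf 1\{\omega\in F\}$, and $u_F=\mathbb E\sum_\omega\gamma_\omega u_\omega$.

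The weights are constant on the blocks of $\mathcal P_{I_j}$, and have modulus at most $(1/\theta-1)^D=w/(8d_0)$. Hence

$$\|u_F\|\le\frac w{8d_0}\,\mathbb E\Big[\sum_{F'\in\mathcal P_{I_j}}\|u_{F'}\|\ \Big|\ I_{j+1}\Big].$$

Sum over the blocks that meet $S$, multiply by $w^{-j-1}$, take expectations, and sum over $j<J$. ∎

*Proof of Theorem 10.* Work on (7) and (8). The sample size ensures $2\sqrt{\ell/n}\le\varepsilon$, so step 1 is feasible by Lemma 1. Any feasible $\Sigma$ has diagonal entries in $[\rho/2,2]$. Level $J$ consists of singletons, so

$$\|c\|_1\le\Gamma P(c). \tag{10}$$

*Sampling the penalty.* Condition on the data. Expression (4), and its restriction to blocks meeting $S$, are seminorms bounded by $2\|c\|_1$. Let $\tau=1/(24\Gamma)$. The unit $\ell_1$ sphere of $\mathbb C^d$ has a $\tau/8$-net with at most $(400\Gamma)^{2d}$ points.

By Hoeffding's inequality and the choice of $T$, both sample averages are within $\tau/2$ of their means throughout the net, with probability at least $1-\delta/3$. Their deviations are $4$-Lipschitz and homogeneous. Hence, for all $c$,

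$$|\widehat P(c)-P(c)|\le\tau\|c\|_1,\qquad|\widehat P^S(c)-P^S(c)|\le\tau\|c\|_1. \tag{11}$$

*Change in the penalty.* The partial sums of $c^\star$ vanish on blocks that miss $S$. The triangle inequality on the other blocks gives

$$\widehat P(c^\star)-\widehat P(\widehat c)\le2\widehat P^S(\Delta)-\widehat P(\Delta).$$

Step 1 guarantees $\Delta^*(\Sigma\circ M)\Delta\le\|\Delta\|_n^2+\varepsilon\|\Delta\|_1^2$. Using Lemma 2, (11) and then (10), the right side is at most

$$2\sqrt{d_0}\|\Delta\|_n+\big(2\sqrt{d_0\varepsilon}+3\tau\big)\|\Delta\|_1-\tfrac34P(\Delta)\ \le\ 2\sqrt{d_0}\|\Delta\|_n-\tfrac12P(\Delta).$$

*Conclusion.* Let $\zeta=\xi_\infty+2\sigma\sqrt{\ell/n}$. The optimality of $\widehat c$ and (8) give

$$\|\Delta\|_n^2\le2\zeta\|\Delta\|_1+2\lambda\sqrt{d_0}\|\Delta\|_n-\tfrac\lambda2P(\Delta).$$

By (10), $2\zeta\|\Delta\|_1\le\lambda P(\Delta)/4$. Completing the square yields $P(\Delta)\le4\lambda d_0$. Hence $\|\Delta\|_1\le32d_0\Gamma^2\zeta$, which implies (3).

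Finally, $n\ge B\ell$ makes $T$ and $J$ polynomial in $n$ and $d$. The penalty has at most $T(J+1)d$ terms. ∎

### C.3 Regret bound

*Proof of Theorem 6.* Condition on everything that precedes the noise entering $s_h^k$. During exploration, Assumption 3 makes the law of $z_h^k$ exciting. With known actuation only the state matters, so this holds under every policy. Coarser conditioning produces mixtures. The regression data are therefore admissible, and by a union bound (3) holds for all fits with probability at least $1-\delta$.

After $n$ episodes, each coordinate of the model has uniform error at most $e_n=2C(\xi_\infty+\sigma\sqrt{\ell/n})$. By Assumption 2, the estimated and true transitions differ by at most $p_{\mathcal S}\chi e_n/2$ in total variation distance.

Replace the transitions one stage at a time. The value of any policy changes by at most

$$\sum_{h<H}(H-h)\,p_{\mathcal S}\chi e_n/2\le H^2p_{\mathcal S}\chi e_n/4.$$

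The optimal policy of the estimated model thus loses at most $CH^2p_{\mathcal S}\chi(\xi_\infty+\sigma\sqrt{\ell/n})$ per episode.

With known actuation, charge $H$ for each initial episode and use $\sum_{n\le K}n^{-1/2}\le2\sqrt K$.

Otherwise, let $X=(CHp_{\mathcal S}\chi\sigma K)^{2/3}\ell^{1/3}$. Exploration costs at most $H(n_0+X)$. Since $n\ge X$, the later statistical error costs at most $HX$. ∎

### C.4 Lower bounds

We use a standard testing argument. Suppose that $m\ge4$ alternatives have distinct good actions, and that the average divergence $\operatorname{KL}(\mathbb P_0\|\mathbb P_j)$ from a null system is at most $1/8$. By Pinsker's inequality, the expected fraction of episodes using the good action, averaged over the alternatives, is at most $1/m+1/4\le1/2$. We write $\Phi$ for the standard normal distribution function.

*Proof of Theorem 7(a) and (b).* Let $\eta$ have a symmetric density $\mu$ on $\mathbb R$, and let $\nu$ be odd. Put $\alpha=\mathbb E\sin^{2\nu}\eta$ and $\beta=\mathbb E\cos^\nu\eta$, and suppose $\beta>0$.

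For large $t$, choose a prime $q\in[t,2t]$ and set $k=\lceil t\log(1/\alpha)/\log q\rceil=o(t)$. Index the state coordinates by $[t]\times\mathbb F_q$. Let $\mathcal T$ consist of the graphs, over $t$ distinct points, of the polynomials of degree less than $k$. Distinct graphs share fewer than $k$ points, and $\alpha^{-t}\le|\mathcal T|\le q\alpha^{-t}$.

For $U\in\mathcal T$, define

$$u_U(s)=\prod_{i\in U}\sin^\nu s_i.$$

This function has $d_0=(\nu+1)^t$ frequencies. The dictionary consists of all these frequencies, so $d\le|\mathcal T|d_0$.

The first action selects $U'\in\mathcal T$, and $s_2=\frac\pi2\mathbf 1_{U'}+\eta_1$. The coordinates of $\eta_0$ and $\eta_1$ are independent with law $\mu$. The last noise is $\mathcal N(0,\varsigma^2I)$. Under alternative $U$, the first coordinate of $s_3$ has mean $\varsigma\epsilon u_U(s_2)$. All other unknown terms vanish, and under the null this one does too. The only reward is $\mathbf 1\{s_{3,1}>0\}$.

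If $U'\ne U$, then $u_U(s_2)$ is symmetric, so the expected reward is $1/2$. In this case also $\mathbb Eu_U^2\le\alpha^{t-k}$. If $U'=U$, the expected reward is $\mathbb E\Phi(\epsilon u_U)\ge1/2+\epsilon\beta^t/3$ for all small $\epsilon$.

The average divergence is at most

$$\tfrac12K\epsilon^2\big(|\mathcal T|^{-1}+\alpha^{t-k}\big)\le K\epsilon^2\alpha^{t-k}.$$

Take $\epsilon^2=1/(8K\alpha^{t-k})$. For large $K$, some alternative has regret at least

$$K\epsilon\beta^t/6=(\beta^2/\alpha)^{t/2}e^{-o(t)}\sqrt K. \tag{12}$$

For (a), take $\nu=1$, $\varsigma=2$ and $\mu=(1-\kappa)\mathrm{Unif}[-a,a]+\kappa\,\mathrm{Unif}[-\pi,\pi]$. Both noise laws satisfy Proposition 8(a). For the Gaussian, the reduced density relative to the uniform law is at least $1-2\sum_{j\ge1}e^{-2j^2}>1/2$.

As $a\to0$, the ratio $\beta^2/\alpha$ tends to $2(1-\kappa)^2/\kappa$, which exceeds $2^L$ because $\kappa\le1/4$. Fix a small $a$. Then (12) exceeds $d_0^{L/2}\sqrt K$ for large $t$. Since $\alpha\ge\kappa/2$, we have $d\le d_0^{L+3}$. Both $p_{\mathcal S}$ and $\chi$ are $\mathcal O_L(t^2)$.

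For (b), take $\mu=\mathcal N(0,\sigma_0^2)$ and $\varsigma=\sigma_0$. Let $\nu$ be the largest odd integer not exceeding $1/(4\sigma_0^2)$. Then

$$\alpha\le\mathbb E\eta^{2\nu}\le(\nu\sigma_0^2)^\nu\le4^{-\nu},\qquad\beta\ge1-\nu\sigma_0^2/2\ge7/8.$$

Thus $\beta^2/\alpha>3^\nu$, and (12) gives the exponent $\nu\log3/(2\log(\nu+1))$. ∎

*Proof of Theorem 7(c).* Let $\mathcal A=[-\pi,\pi]^K$, with features $e^{\pm\mathrm ia_j}$ and $\pi_e$ uniform. Under alternative $j$, let $s_2=\epsilon\sin a_j+\mathcal N(0,1)$, where $\epsilon=K^{-1/3}/\sqrt8$. Under the null the mean is zero.

The first reward is one on the $K$ actions $\frac\pi2e_i$ and zero on all others, which we call costly. The second reward is $\mathbf 1\{s_2>0\}$.

If the expected number of costly actions under the null is at least $K^{2/3}$, the regret under the null is at least that large. Otherwise, the average divergence is at most $\epsilon^2(K^{2/3}+1)/2\le1/8$. Under alternative $j$, every action other than $\frac\pi2e_j$ loses at least $\Phi(\epsilon)-1/2\ge\epsilon/3$. Some alternative therefore has regret at least $K\epsilon/6\ge K^{2/3}/17$. ∎

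### C.5 Misspecification for arbitrary dictionaries

The construction tests whether a set is full or small. It adds up a few functions, each of which sees only a small part of the set.

**Lemma 3.** *Let $q\ge2$ and $t\ge1$ be integers, and put $m=32qt^3$. Let $U=[q]^m$ and $U_j=\{u\in U:u_j=1\}$. There are functions $\Psi_j$ with $|\Psi_j|\le2^t$ such that $\Psi(Z)=\sum_{j=1}^m\Psi_j(Z\cap U_j)$ satisfies $\Psi(U)=1$ and*

$$|\Psi(Z)|\le\big(|Z|/|U|+1/4\big)^t\qquad\text{for all }Z\subset U.$$

*Proof.* Let $u$ be uniform on $U$. For $V\subset[m]$, put $F(V)=\mathbb P(u\in Z\mid u_j=1\text{ for all }j\in V)$. For a uniformly random $t$-subset $A$ of $[m]$, define

$$\Psi(Z)=\mathbb E_A\sum_{\emptyset\ne V\subset A}(-1)^{|V|+1}F(V)^t.$$

Let $\Psi_j$ collect the terms with $\min V=j$. These depend only on $Z\cap U_j$, and $|\Psi_j|\le2^t$. Also $\Psi(U)=1$.

For disjoint $A$ and $V$, define the finite difference $\partial_AF(V)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}F(V\cup A')$. Then

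$$|\Psi(Z)-F(\emptyset)^t|\le\mathbb E_A|\partial_A(F^t)(\emptyset)|. \tag{13}$$

Condition on $u_j=1$ for $j\in V$. The number $\partial_AF(V)$ is then the inner product of $\mathbf 1_Z$ with $\prod_{j\in A}(q\mathbf 1\{u_j=1\}-1)$. These products are orthogonal, with squared norms $(q-1)^{|A|}$.

Let $A$ be a uniform $i$-subset of the complement of $V$, where $|V|+i\le t$. Bessel's inequality gives

$$\mathbb E_A|\partial_AF(V)|\le\Big(q^i\Big/\tbinom{m-|V|}i\Big)^{1/2}\le(2qt/m)^{i/2}=(4t)^{-i}. \tag{14}$$

The discrete product rule reads

$$\partial_A(F^t)(\emptyset)=\sum_{A=A_1\sqcup\dots\sqcup A_t}\ \prod_{l=1}^t\partial_{A_l}F(A_1\cup\dots\cup A_{l-1}),$$

where empty parts are allowed. List the elements of $A$ in random order, so that the $t^t$ terms correspond to assignments of positions to parts. For each assignment, apply (14) conditionally, from $A_t$ down to $A_1$. The expected modulus of that term is at most $(4t)^{-t}$.

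So (13) is at most $4^{-t}$. Since $F(\emptyset)=|Z|/|U|$, the claim follows. ∎

*Proof of Theorem 9.* Take $q=18(k+2)$ in Lemma 3. Consider words over an alphabet of size $256$, whose $n=r|U|$ positions form $r$ disjoint copies of $U$.

A given word agrees in more than $n/4$ positions with at most $2^n256^{3n/4}=2^{7n}$ words. Greedy selection therefore gives $2^n$ words that pairwise agree in at most $n/4$ positions. These are the actions.

*The dictionary.* A feature is indexed by $(j_1,\dots,j_r)\in[m]^r$ and by a word $v$ on $U_{j_1}\sqcup\dots\sqcup U_{j_r}$, where $U_{j_i}$ is taken in copy $i$. Its value at action $y$ is

$$2^{-tr}\prod_{i=1}^r\Psi_{j_i}\big(\text{positions of }U_{j_i}\text{ in copy }i\text{ where }y=v\big).$$

There are $d=m^r2^{8n/q}\le2^{9n/q}$ features, all bounded by one. Set $d_0=m^r$ and $\epsilon=2^{-tr}/d_0\ge1/d$.

*The sparse models.* For an action $x$, give coefficient $1/d_0$ to the $d_0$ features whose word $v$ is a restriction of $x$. The resulting function of $y$ is $\epsilon\prod_i\Psi(Z_i)$, where $Z_i$ is the set on which $x$ and $y$ agree in copy $i$.

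At $y=x$ this equals $\epsilon$. At any other action, the $Z_i$ have average density at most $1/4$. Lemma 3 and the arithmetic–geometric mean inequality then bound its modulus by $\epsilon2^{-tr}$. So $f_x(y)=\epsilon\mathbf 1\{y=x\}$ has misspecification at most $\xi_\infty=\epsilon2^{-tr}$.

*The regret.* Let $s_2=f_x(a_1)+\eta_1$, with reward $(s_2+1)/3$ clipped to $[0,1]$, and take $K=2^{n-1}$. When $f=0$, some action $x$ is never played with probability at least $1/2$. Under $f_x$, the observations have the same law until $x$ is played. Hence $\mathbb ER_K\ge\epsilon K/6$ under $f_x$.

Since $\epsilon\sqrt K\ge d^{k+1}/\sqrt2\ge12d^k$, the assumed guarantee forces $b\ge2^{tr}/12$.

For (a), fix $t$ with $2^t\ge m^{k+1}$ and let $r\to\infty$. For (b), take $r=1$ and let $t\to\infty$. ∎
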